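# CHOOSING AMONG THE $2^N$ RISK PARITY PORTFOLIOS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $N$ assets with positive definite covariance matrix $C$, and with short positions allowed, there is one risk parity portfolio of unit variance for each of the $2^N$ choices of signs. Each is easy to compute; the difficulty is to choose the signs. We prove that the best of them attains at least $1/\sqrt N$ of the largest Sharpe ratio of any portfolio, and that this is sharp. A randomized algorithm attains this bound in expected polynomial time, up to a factor arbitrarily close to 2. Approximating the best choice within a factor $N^{1/2-\eta}$ is NP-hard for every fixed $\eta>0$. The proofs represent the solutions of $Cx=b/x$ as joint eigenvalues of sparse symmetric matrices of order $2^N$. The same structure shows that every undamped Newton iterate is an explicit convex combination of the solutions. It also gives a polynomial-time quantum algorithm that finds a vector satisfying the strong polarization inequality up to a factor $1+\delta$.

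## 1. Introduction

Let $C$ be the covariance matrix of $N$ assets, assumed positive definite. Let $b$ be a vector of risk budgets, with $b_i>0$ and $\sum_i b_i=1$, and put $\beta:=\min_i b_i$. The share of asset $i$ in the risk of a portfolio $x\in\mathbb R^N$ is $x_i(Cx)_i/x'Cx$. A portfolio has unit variance and meets the budgets exactly when

$$Cx=b/x. \tag{1}$$

Products and quotients of vectors are taken coordinatewise. *Risk parity* is the case $b_i=1/N$.

Spinu [S13] proved that for each $\epsilon\in\{\pm1\}^N$ equation (1) has exactly one solution $x^\epsilon$ with signs $\epsilon$. It can be computed by his damped Newton method for

$$F(x):=\tfrac12x'Cx-\sum_i b_i\log|x_i|. \tag{2}$$

Let $\mathcal X$ be the set of these $2^N$ solutions. Note that $\mathcal X=-\mathcal X$.

An investor who can sell short must still choose $\epsilon$. If $m\ne0$ is the vector of expected excess returns, the Sharpe ratio of $x\in\mathcal X$ is $m'x$. We compare

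$$\theta_b:=\max_{x\in\mathcal X}m'x\qquad\text{with}\qquad\theta:=\sqrt{m'C^{-1}m}, \tag{3}$$

the largest Sharpe ratio of any portfolio. For $m=\mathbf 1=(1,\dots,1)'$, the first problem asks for the fully invested risk budget portfolio of least variance. Bai, Scheinberg and Tütüncü [BST16] raised this selection problem and proposed a nonconvex least-squares method. (See [H14], [CK20] for other numerical approaches.) To our knowledge, neither a worst-case guarantee nor a hardness result was known.

**Theorem 1.1.**

*(a) We have $\theta_b\ge\sqrt\beta\,\theta$. For every $b$, the constant $\sqrt\beta$ is best possible.*

*(b) Given rational $C,b,m$ and $0<\delta<1$, a randomized algorithm always returns signs $\epsilon$ with*
$$m'x^\epsilon\ge\tfrac12\sqrt{(1-\delta)\beta}\;\theta.$$
*Its expected running time is polynomial in the input length and $1/\delta$.*

*(c) For every fixed $0<\eta\le1/2$, it is NP-hard to approximate $\theta_b$ within a factor $N^{1/2-\eta}$, even when $b_i=1/N$ and $m=\mathbf 1$.*

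Thus, for risk parity, the exponent $1/2$ achieved in (b) is optimal unless NP has randomized polynomial-time algorithms.

**Corollary 1.2.** *Let $\sigma^2$ be the least variance of a fully invested portfolio, short positions allowed. Some fully invested risk parity portfolio has variance at most $N\sigma^2$, and the factor $N$ is sharp. For rational $C$, the signs of one with variance at most $5N\sigma^2$ can be found in expected polynomial time. Approximating the least variance among them within $N^{1-\eta}$ is NP-hard for every fixed $0<\eta\le1$.*

The proofs treat all the solutions at once. Put

$$K(x,y):=\det\big(I+C\operatorname{diag}(xy/b)\big),\qquad \mu(x):=1/K(x,x). \tag{4}$$

The weights $\mu(x)$, $x\in\mathcal X$, sum to one. The next result shows that a single Newton step already involves every solution.

**Theorem 1.3.** *If $z\in\mathbb R^N$ has no zero coordinate, then*

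$$z-[F''(z)]^{-1}F'(z)=\sum_{x\in\mathcal X}\frac{K(z,x)^2}{K(z,z)K(x,x)}\;x,$$

*and the coefficients on the right are nonnegative and sum to one.*

The weights $\mu$ appear in the recent proof by Martínez and Ortega-Moreno [MO26] of the *strong polarization inequality*. It states that for any unit vectors $v_1,\dots,v_N$ there is a unit vector $u$ with $\sum_i\langle v_i,u\rangle^{-2}\le N^2$. (See [GOP26], [A26a], [A26b] for extensions and other proofs.) In our setting it says that some $x\in\mathcal X$ has $\sum_iC_{ii}x_i^2\le1$, which is the leverage that uncorrelated assets would require. The proof in [MO26] averages over exponentially many solutions and gives no efficient way to find a good one.

**Theorem 1.4.** *Let $C$ be a rational correlation matrix with least eigenvalue $\lambda>0$, let $b$ be rational, and let $0<\delta<1$. A quantum algorithm outputs signs $\epsilon$ whose law is within total variation distance $\delta$ of $\mu(x^\epsilon)$. Its running time is polynomial in the input length, $1/\lambda$, $1/\beta$ and $1/\delta$.*

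**Corollary 1.5.** *Given any rational unit vectors $v_1,\dots,v_N$ and $0<\delta<1$, a quantum algorithm finds, with probability at least $2/3$, a vector $u\neq0$ such that*

$$\sum_i\frac{\|u\|^2}{\langle v_i,u\rangle^2}\le(1+\delta)N^2.$$

*Its running time is polynomial in the input length and $1/\delta$.*

We know of no classical algorithm with this guarantee, but we do not prove that none exists.

## 2. Proof of Theorems 1.1(a) and 1.3

For $S\subseteq[N]:=\{1,\dots,N\}$, let $C_S$ be the principal submatrix on $S$, with $\det C_\emptyset=1$. Let $S\triangle k$ be $S$ with the membership of $k$ reversed. Define

$$\phi_S(x):=\sqrt{\det C_S}\,\prod_{i\in S}\frac{x_i}{\sqrt{b_i}},\qquad \phi(x):=(\phi_S(x))_{S}\in\mathbb R^{2^N}.$$

Expanding (4) in principal minors gives $K(x,y)=\phi(x)'\phi(y)$.

The following lemma is a form of the Euler–Jacobi formula used in [MO26]. It is also closely related to the orthogonality of Bethe vectors for hyperplane arrangements, where commuting symmetric operators like those below occur [V11]. We claim no novelty for it, and include a short proof.

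**Lemma 2.1.** *The vectors $\psi_x:=\sqrt{\mu(x)}\,\phi(x)$, $x\in\mathcal X$, form an orthonormal basis of $\mathbb R^{2^N}$. Consequently, for all $S,T\subseteq[N]$,*

$$\sum_{x\in\mathcal X}\mu(x)\phi_S(x)\phi_T(x)=\begin{cases}1,&S=T,\\0,&S\ne T.\end{cases} \tag{5}$$

*Proof.* If $x\ne y$ both solve (1), then $C(x-y)=-(b/(xy))(x-y)$. So $C+\operatorname{diag}(b/(xy))$ is singular, and $K(x,y)=0$. The $\psi_x$ are therefore $2^N$ orthonormal vectors in dimension $2^N$. A square matrix with orthonormal rows has orthonormal columns, which is (5). □

Taking $S=T=\emptyset$ gives $\sum_x\mu(x)=1$. Taking $S=T=\{i\}$ gives

$$\sum_{x\in\mathcal X}\mu(x)x_i^2=b_i/C_{ii}. \tag{6}$$

For each $S$ there is a unique decomposition

$$m=Cp+q,\qquad p\text{ supported on }S,\quad q\text{ supported off }S, \tag{7}$$

namely the one with $p_S=C_S^{-1}m_S$. Define

$$a_k(S):=(p_k+q_k)\sqrt{\frac{\det C_S}{\det C_{S\triangle k}}}. \tag{8}$$

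For $k\notin S$, this is the Sharpe ratio of asset $k$ after it has been hedged with the assets in $S$ (the appraisal ratio of [TB73]). Let $H=H(m)$ be the matrix indexed by subsets of $[N]$ with

$$H_{S,\,S\triangle k}:=\sqrt{b_k}\,a_k(S),$$

and with all other entries zero.

**Lemma 2.2.** *We have $H=\sum_{x\in\mathcal X}(m'x)\,\psi_x\psi_x'$. In particular, $a_k(S)=a_k(S\triangle k)$, and*

$$\max_S\Big(\sum_kb_ka_k(S)^2\Big)^{1/2}\;\le\;\theta_b\;\le\;\max_S\sum_k\sqrt{b_k}\,|a_k(S)|. \tag{9}$$

*Proof.* Let $x\in\mathcal X$. By (1) and (7),

$$m'x=\sum_{k\in S}\frac{p_kb_k}{x_k}+\sum_{k\notin S}q_kx_k.$$

By the definitions, $\sqrt{b_k}\,a_k(S)\phi_{S\triangle k}(x)$ equals $(p_kb_k/x_k)\phi_S(x)$ if $k\in S$, and $q_kx_k\phi_S(x)$ if $k\notin S$. Summing over $k$ gives $H\phi(x)=(m'x)\phi(x)$. The formula for $H$ now follows from Lemma 2.1.

Thus $H$ is symmetric, and its operator norm is $\theta_b$ because $\mathcal X=-\mathcal X$. This norm is at least the Euclidean norm of any row, and at most the largest absolute row sum. □

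Let $h(S):=m_S'C_S^{-1}m_S$, with $h(\emptyset)=0$. Represent $C$ as the Gram matrix of vectors $v_i$, and choose a vector $e$ with $m_i=\langle v_i,e\rangle$. If $P_S$ is the orthogonal projection onto the span of the $v_i$, $i\in S$, then

$$P_Se=\sum_ip_iv_i,\qquad h(S)=\|P_Se\|^2.$$

In particular $h$ is increasing in $S$, and $h([N])=\theta^2$.

**Lemma 2.3.** $a_k(S)^2=h(S\cup\{k\})-h(S\setminus\{k\})$.

*Proof.* By Lemma 2.2 we may assume $k\notin S$. Put $r:=v_k-P_Sv_k$. Then $\|r\|^2=\det C_{S\cup\{k\}}/\det C_S$ and $q_k=\langle v_k,e-P_Se\rangle=\langle r,e\rangle$. So $a_k(S)=\langle r,e\rangle/\|r\|$, and the claim is Pythagoras' theorem. □

**2.1. Proof of Theorem 1.1(a).** We use the diagonal formula for the Shapley value [O72]. Let $S_t$ contain each index independently with probability $t$. By Lemma 2.3,

$$\frac{d}{dt}\,\mathbb E\,h(S_t)=\mathbb E\sum_ka_k(S_t)^2.$$

Now take $t$ uniform on $[0,1]$. The resulting set $S$ has law

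$$\mathbb P(S)=\frac1{(N+1)\binom N{|S|}}, \tag{10}$$

so its size is uniform on $\{0,\dots,N\}$, and it is uniform given its size. Integration in $t$ gives

$$\mathbb E\sum_ka_k(S)^2=h([N])-h(\emptyset)=\theta^2. \tag{11}$$

Some $S$ therefore has $\sum_kb_ka_k(S)^2\ge\beta\theta^2$, and (9) gives the bound.

Equality holds when $C=I$ and $m$ is the $k$-th coordinate vector, where $b_k=\beta$. □

**2.2. Proof of Corollary 1.2.** The fully invested risk parity portfolios are the vectors $x/(\mathbf 1'x)$ with $x\in\mathcal X$ and $\mathbf 1'x\ne0$. Their variances are $(\mathbf 1'x)^{-2}$. For $m=\mathbf 1$ we also have $\sigma^2=\theta^{-2}$. Apply Theorem 1.1, with $\delta=1/5$ in part (b). For sharpness, take $C=\operatorname{diag}(1,t,\dots,t)$ and let $t\to\infty$. □

**2.3. Proof of Theorem 1.3.** The $\phi_S$ span the polynomials of degree at most one in each variable. By (5), every such polynomial $Q$ satisfies

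$$\sum_{x\in\mathcal X}\mu(x)K(z,x)Q(x)=Q(z). \tag{12}$$

The choice $Q=K(z,\cdot)$ shows that the coefficients in the theorem sum to one.

Next put $A(y):=C+\operatorname{diag}(b/(zy))$ and

$$Q(y):=\Big(\prod_i\frac{z_iy_i}{b_i}\Big)\operatorname{adj}\big(A(y)\big)\,F'(z).$$

The entries of the adjugate have degree at most one in each $1/y_i$, so (12) applies to each coordinate of $Q$.

For $x\in\mathcal X$, equation (1) gives $A(x)(z-x)=Cz-b/z=F'(z)$. Hence $Q(x)=K(z,x)(z-x)$. On the other hand $A(z)=F''(z)$, so $Q(z)=K(z,z)[F''(z)]^{-1}F'(z)$. Substitute both into (12) and divide by $K(z,z)$. □

## 3. The selection algorithm

**3.1. Preliminaries.** The problem is unchanged by the substitution

$$(C,\,m,\,x,\,S)\;\longmapsto\;(C^{-1},\,C^{-1}m,\,Cx,\,[N]\setminus S). \tag{13}$$

Indeed, if $x$ solves (1), then $Cx=b/x$ has the same signs and solves (1) for $C^{-1}$. The numbers $m'x$ and $\theta$ are preserved. The vectors $p$ and $q$ in (7) are exchanged. Finally, Jacobi's identity $\det (C^{-1})_{[N]\setminus S}=\det C_S/\det C$ shows that the $a_k(S)$ are preserved.

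**3.2. Risk caps.** We say that $z\in\mathbb R^N$ *respects the caps* if $z_i(Cz)_i\le b_i$ for all $i$. One linear solve turns such a portfolio into a choice of signs that is at least as good.

Given such a $z$, put $s:=Cz$ and $D:=\operatorname{diag}(d)$, where

$$d_i:=\begin{cases}|s_i/z_i|,& z_is_i\ne0,\\ b_i/z_i^2,& s_i=0\ne z_i,\\ s_i^2/b_i,& z_i=0\ne s_i,\\ 1,& z_i=s_i=0.\end{cases} \tag{14}$$

**Proposition 3.1.** *Suppose that $z$ respects the caps. Let $\epsilon$ be the signs of $w:=(C+D)^{-1}m$, chosen arbitrarily where $w_i=0$. Then $m'x^\epsilon\ge m'z$.*

*Proof.* We first check that

$$|s_i+d_iz_i|\le2\sqrt{b_id_i}.$$

If $z_is_i>0$, the left side is $2\sqrt{z_is_id_i}$, and $z_is_i\le b_i$. In the other cases it is $0$ or $\sqrt{b_id_i}$.

With $x=x^\epsilon$, the arithmetic-geometric mean inequality gives

$$m'x=w'(Cx+Dx)=\sum_i|w_i|\Big(\frac{b_i}{|x_i|}+d_i|x_i|\Big)\ge2\sum_i|w_i|\sqrt{b_id_i}\ge w'(s+Dz)=m'z.\qquad\square$$

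Since $m$ is arbitrary, every portfolio that respects the caps lies in the convex hull of $\mathcal X$. Maximizing return under the caps is therefore equivalent to the selection problem (3).

**3.3. Hedging.** Fix $S$, and let $T:=[N]\setminus S$. Let $q$ be as in (7), and let $R:=C_T-C_{TS}C_S^{-1}C_{ST}$ be the Schur complement. Put

$$\Gamma(S):=\sum_{k\in T}b_ka_k(S)^2=\sum_{k\in T}\frac{b_kq_k^2}{R_{kk}}.$$

When $\Gamma=\Gamma(S)>0$, define a portfolio $z$ by

$$z_k:=\frac{b_kq_k}{R_{kk}\sqrt{2\Gamma}}\quad(k\in T),\qquad z_S:=-C_S^{-1}C_{ST}z_T. \tag{15}$$

**Lemma 3.2.** *Suppose that $\Gamma(S)>0$, and that $\Gamma(S\cup\{j\})\le\Gamma(S)$ for all $j\in T$. Then $z$ respects the caps, and $m'z=\sqrt{\Gamma(S)/2}$.*

*Proof.* We have $(Cz)_S=0$ and $(Cz)_T=Rz_T$. So the caps hold on $S$, and (7) gives $m'z=q'z=\sqrt{\Gamma/2}$.

Fix $j\in T$. Adding $j$ to $S$ replaces $q_k$ by

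$$\hat q_k:=q_k-R_{kj}q_j/R_{jj},$$

with $\hat q_j=0$, and it does not increase any $R_{kk}$. Hence

$$\sum_{k\in T}\frac{b_k\hat q_k^2}{R_{kk}}\le\Gamma(S\cup\{j\})\le\Gamma.$$

By (15) and the Cauchy–Schwarz inequality,

$$z_j(Cz)_j=\frac{b_j}{2\Gamma}\sum_{k\in T}\frac{R_{jk}q_j}{R_{jj}}\,\frac{b_kq_k}{R_{kk}}=\frac{b_j}{2\Gamma}\sum_{k\in T}\frac{b_kq_k(q_k-\hat q_k)}{R_{kk}}\le\frac{b_j}{2\Gamma}(\Gamma+\Gamma)=b_j.\qquad\square$$

These steps combine to prove Theorem 1.1(b).

**Theorem 3.3.** *Let $0<\delta<1$, and run the following algorithm.*

- *(Sampling) Draw $S$ from (10) until $\sum_ka_k(S)^2\ge(1-\delta)\theta^2$. If the indices in $S$ contribute more than half of this sum, apply (13).*
- *(Hedging) While some $j\notin S$ has $\Gamma(S\cup\{j\})>\Gamma(S)$, add $j$ to $S$.*
- *(Rounding) Form $z$ by (15) and $D$ by (14). Return the signs $\epsilon$ of $(C+D)^{-1}m$.*

*Then $m'x^\epsilon\ge\frac12\sqrt{(1-\delta)\beta}\,\theta$. The expected number of arithmetic operations is $O(N^4/\delta)$. For rational input, all numbers needed are rationals of polynomial length.*

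*Proof.* After the sampling phase, $\Gamma(S)\ge\frac12(1-\delta)\beta\theta^2$. The hedging phase only increases $\Gamma(S)$. Lemma 3.2 and Proposition 3.1 give the bound, and by Section 3.1 the signs serve equally for the original problem.

By Lemma 2.3 and (11), the variable $\sum_ka_k(S)^2/\theta^2$ lies in $[0,N]$ and has mean one. So each draw succeeds with probability at least $\delta/N$, and it costs $O(N^3)$ operations. The hedging phase has at most $N$ rounds. Each costs $O(N^2)$ once $R$ and $q$ are known, since these change by one step of Gaussian elimination. Rounding costs $O(N^3)$.

The square roots need not be evaluated. The first two phases use only the $a_k(S)^2$, and the numbers in (14) are rational. All these quantities come from the input and $S$ through a bounded number of matrix operations, so they have polynomial length. □

**3.4. Performance.**

a) Simple sign rules have no comparable guarantee. Take $N=2$, equal budgets, unit variances, correlation $\rho$, and $m=(2,1)'$. As $\rho\to1$, the portfolio with the signs of $m$, which is the long-only one, has Sharpe ratio tending to $3/2$, while $\theta\to\infty$. By (13), taking the signs of the Markowitz portfolio $C^{-1}m$ can fail in the same way.

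b) If $z\in\mathcal X$, then $C+D=F''(z)$. So replacing the signs of a solution by those of $[F''(z)]^{-1}m$ never lowers its Sharpe ratio. This step reuses the Hessian of Newton's method and can be repeated.

c) All our bounds are worst-case statements, and we report no numerical experiments. The hard instances in the Appendix have entries of polynomial length but exponentially large condition numbers. We do not know whether part (c) of Theorem 1.1 holds for polynomially conditioned matrices, or whether the factor 2 in part (b) can be removed.

## 4. The quantum algorithm

We use two standard results.

*Sparse simulation* [BCK15]. Let $G$ be a Hermitian matrix on $N$ qubits with polynomially many nonzero entries in each row, whose positions and values are computable in polynomial time. Then $e^{\mathrm itG}$ and its controlled version can be implemented within error $\xi$ in time polynomial in the input length, $|t|\,\|G\|$ and $\log(1/\xi)$.

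*Phase estimation* [NC00, §5.2]. Given an eigenvector of a unitary, its eigenphase can be estimated within $\Delta$, with failure probability at most $\xi$, using $O(1/(\Delta\xi))$ controlled applications of the unitary. The eigenvector is left unchanged.

**4.1. Proof of Theorem 1.4.** Let $H_k$ be the matrix $H(m)$ when $m$ is the $k$-th coordinate vector. It acts on $N$ qubits. Each row has at most $N$ nonzero entries, and by (8) these can be computed to any precision in polynomial time. By Lemma 2.2,

$$H_k\psi_x=x_k\psi_x\qquad(x\in\mathcal X).$$

Since $x'Cx=1=C_{kk}$, we have $|(Cx)_k|\le1$ and $\|x\|^2\le1/\lambda$. With (1), this gives

$$\beta\le|x_k|\le\lambda^{-1/2}.$$

Compute a rational $\tau\in[\sqrt\lambda/2,\sqrt\lambda]$. The eigenphases $\tau x_k$ of $e^{\mathrm i\tau H_k}$ then have absolute value in $[\tau\beta,1]$. On input $\psi_x$, phase estimation with $\Delta=\tau\beta/2$ finds the sign of $x_k$, with failure probability at most $\delta/(2N)$.

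Perform this estimation for $k=1,\dots,N$ in turn, with fresh output registers, starting from the basis state indexed by $S=\emptyset$. As $\phi_\emptyset=1$, that state is

$$\sum_{x\in\mathcal X}\sqrt{\mu(x)}\,\psi_x.$$

The $\psi_x$ are orthonormal, and each is preserved by all $N$ estimations. The law of the output is therefore the mixture, with weights $\mu(x)$, of the laws obtained on the inputs $\psi_x$. On input $\psi_x$ the output is the sign vector of $x$, except with probability $\delta/2$.

Only polynomially many simulations are needed. Carry them out with total error small enough to change the output law by at most $\delta/2$. □

**4.2. Proof of Corollary 1.5.** Let $G$ be the Gram matrix of the $v_i$, and put

$$\alpha:=\frac{\delta}{16N},\qquad C:=(1-\alpha)G+\alpha I,\qquad b_i:=\frac1N.$$

Then $C$ is a correlation matrix with $\lambda\ge\alpha$. By (6), the mean of $\|x\|^2$ under $\mu$ is one. By Markov's inequality, $\|x\|^2\le1+\delta/8$ with probability at least $\delta/9$.

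For such an $x$, put $u:=\sum_ix_iv_i$. Equation (1) gives

$$(1-\alpha)\langle v_i,u\rangle=\frac{1-N\alpha x_i^2}{Nx_i},\qquad(1-\alpha)\|u\|^2\le1.$$

Since $N\alpha x_i^2\le\delta/8$, it follows that

$$\sum_i\frac{\|u\|^2}{\langle v_i,u\rangle^2}\le\frac{1+\delta/8}{(1-\delta/8)^2}\,N^2\le\Big(1+\frac\delta2\Big)N^2.$$

Moreover $|\langle v_i,u\rangle|\ge1/(2N)$. So an approximation of $x$ to inverse polynomial accuracy gives the bound with $1+\delta$.

Draw $O(1/\delta)$ sign vectors using Theorem 1.4, with accuracy $\delta/18$. For each, compute $x^\epsilon$ by minimizing the convex function (2) on its orthant. Return the best resulting $u$. □

## 5. Appendix

**5.1. Proof of Theorem 1.1(c).** It is NP-complete to decide whether a directed graph on vertices $1,\dots,n$ has a Hamiltonian path from $1$ to $n$ [GJ79]. Let $L-1$ be the number of arcs. Fix an integer $r\ge1/\eta$, and put

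$$M:=(8(L+2))^r,\qquad N:=L+M,\qquad\gamma:=2M+n,\qquad\nu:=\gamma^{-2n-4}.$$

Let $e,f,e_1,\dots,e_n,g_1,\dots,g_N$ be orthonormal vectors. We create $N$ assets, with vectors $w_i$ as follows:

- for each arc $(a,c)$, one asset with $w_i=e_a-\gamma^2e_c$;
- one *sink* asset with $w_i=\gamma^{2n-1}e_n-e$;
- $M$ *source* assets with $w_i=e_1-\gamma^{-2}f$.

Let $C$ be the Gram matrix of the vectors $v_i:=w_i+\nu g_i$. Put $m_i:=\langle v_i,e\rangle$ and $b_i:=1/N$. Then $C-\nu^2I$ is positive semidefinite, and the data have polynomial length. Also $h(S)=\|P_Se\|^2\le1$, so $|a_k(S)|\le1$ by Lemma 2.3.

**Lemma 5.1.** *If there is a Hamiltonian path from $1$ to $n$, then $\sqrt N\,\theta_b\ge\sqrt M/2$.*

*Proof.* Let the path be $1=c_1,\dots,c_n=n$, and let $S$ consist of its arcs and the sink. The vector $e+\sum_{j=1}^n\gamma^{1-2j}e_{c_j}$ is orthogonal to every $v_i$ with $i\in S$. Hence

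$$h(S)\le\sum_j\gamma^{2-4j}\le2\gamma^{-2}.$$

For a source $k$, the sum below telescopes:

$$\gamma w_k-\sum_{j=1}^{n-1}\gamma^{2j-1}w_{(c_j,c_{j+1})}-w_{\rm sink}=e-\gamma^{-1}f.$$

Replacing each $w_i$ by $v_i$ changes the left side by at most $(n+1)\gamma^{2n}\nu\le\gamma^{-1}$ in norm. So $h(S\cup\{k\})\ge1-4\gamma^{-2}$.

By Lemma 2.3, $a_k(S)^2\ge1-6\gamma^{-2}\ge1/4$ for each of the $M$ sources. Apply the lower bound in (9). □

**Lemma 5.2.** *If there is no such path, then $\sqrt N\,\theta_b\le L+1$.*

*Proof.* Let $S$ be any set containing no source. Put $y:=e-P_Se$ and $y_a:=\langle y,e_a\rangle$. We claim that

$$|y_1|\le2\gamma^{-3}. \tag{16}$$

If the sink is not in $S$, then $y=e$ and $y_1=0$.

Next suppose that the arcs of $S$, with directions ignored, do not connect $1$ to $n$. The vectors $v_i$ of the arcs in the component of $1$ are then orthogonal to $e$ and to the other vectors of $S$. They do not enter $P_Se$, and again $y_1=0$.

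Otherwise, choose a simple path from $1$ to $n$ along arcs of $S$, with directions ignored. Let $\ell$ be the number of arcs it traverses forwards minus the number it traverses backwards. The value $\ell=n-1$ would give a Hamiltonian path, so $\ell\le n-2$.

Since $\|y\|\le1$ and $y\perp v_i$, we have $|\langle y,w_i\rangle|\le\nu$ for $i\in S$. Thus

$$|y_n|\le\gamma^{1-2n}+\nu,\qquad |y_a-\gamma^2y_c|\le\nu\quad\text{for each arc }(a,c)\text{ in }S.$$

Following the path from $n$ back to $1$ gives

$$|y_1|\le\gamma^{2\ell+1-2n}+n\gamma^{2n}\nu\le2\gamma^{-3},$$

which proves (16).

Now let $\Sigma$ be the set of sources. Consider any $v=\sum_{k\in\Sigma}t_kv_k$, and put $t:=\sum_kt_k$ and $\tilde v:=v-P_Sv$. The vector $y$ has no component along $f$, or along $g_k$ for $k\in\Sigma$. So

$$\langle e,\tilde v\rangle=\langle y,v\rangle=t\,y_1,\qquad\|\tilde v\|\ge|\langle\tilde v,f\rangle|=|t|\gamma^{-2}.$$

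By (16), $|\langle e,\tilde v\rangle|\le(2/\gamma)\|\tilde v\|$. The difference $h(S\cup\Sigma)-h(S)$ is the squared norm of the projection of $e$ onto the space of these $\tilde v$. It is therefore at most $4/\gamma^2$.

Since $h$ is increasing and $S$ was arbitrary, Lemma 2.3 gives $|a_k(S')|\le2/\gamma$ for every source $k$ and every $S'\subseteq[N]$. The upper bound in (9) yields

$$\sqrt N\,\theta_b\le L+2M/\gamma\le L+1.\qquad\square$$

It remains to arrange that $m=\mathbf 1$. Put $\tilde m:=m+(\nu/N)\mathbf 1$. As $m_i\in\{0,-1\}$, no coordinate of $\tilde m$ vanishes. Every $x\in\mathcal X$ has $\|x\|\le1/\nu$, so passing to $\tilde m$ changes $\sqrt N\,\theta_b$ by at most one.

Next replace $C$ by $\operatorname{diag}(\tilde m)^{-1}C\operatorname{diag}(\tilde m)^{-1}$. The solutions of (1) become the vectors $\tilde mx$, and $\mathbf 1'(\tilde mx)=\tilde m'x$.

In the resulting instance with $m=\mathbf 1$, the value $\sqrt N\,\theta_b$ is at least $\sqrt M/4$ if a Hamiltonian path exists, and at most $L+2$ otherwise. Since $N\le2M$, the ratio of these bounds is

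$$\frac{\sqrt M}{4(L+2)}=2M^{1/2-1/r}\ge\sqrt2\,N^{1/2-\eta}.$$

This proves the theorem. The value of a given sign vector can be approximated in polynomial time, so finding signs within a factor $N^{1/2-\eta}$ of the best is NP-hard as well. □
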